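\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\step}[2]{\xrightarrow{#1}_{#2}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\rot}{\mathit{rot}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nonneg}{\textit{non-neg}}

\title{Tight lower bounds for coherent branching feature bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

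\begin{document}
\maketitle

\begin{abstract}
Coherent branching feature bisimulation was proposed by Belder, ter Beek and de Vink as a way to shrink the feature transition system (FTS) of a software product line before model checking. We determine how hard such reductions are. If the set of products is given by a formula, state minimization is $\Sig$-complete. It is already $\Sig$-hard to tell an $n$-state FTS that can be reduced to two states from one that cannot be reduced at all. Hence the trivial approximation ratio $n/2$ is optimal, even with a SAT oracle, unless the polynomial hierarchy collapses. With silent steps, deciding whether two given states can be merged is EXPTIME-complete, even for a single feature and a fixed set of actions. In that setting the problem unconditionally takes time $2^{\Theta(n)}$, and merging one pair of states can force $2^{(n-1)/5}$ states. Finally, we give examples on which the published minimization algorithm needs exponentially many iterations, or misses the minimum by a linear factor.
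\end{abstract}

\section{Introduction}

Reduction modulo branching bisimulation~\cite{GW96} is a standard step in preparing a labeled transition system (LTS) for verification. Two states can be merged precisely when they are bisimilar, and merging all such states yields the smallest equivalent system. For $n$ states and $m$ transitions this takes time $O(m\log n)$~\cite{JGKW19}.

A software product line can be modeled by a single feature transition system (FTS)~\cite{CHSLR10}, in which every transition is guarded by a formula that says which products have it. Belder, ter Beek and de Vink~\cite{BBV15} lifted branching bisimulation to this model. For the purpose of minimization they singled out the \emph{coherent} relations: if a state of the original system is related to a state of the reduced one, then it is related to it for all products that reach it. They proved coherent minimization NP-hard by a reduction from graph coloring, proposed a refinement algorithm, and asked whether its complexity can be lowered. Their reduction preserves the optimum up to an additive constant. By Zuckerman's theorem on the chromatic number~\cite{Zuc07}, it therefore also makes approximation within $n^{1-\varepsilon}$ NP-hard. We know of no stronger lower bound for the problem.

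In this paper we prove lower bounds that match the obvious upper bounds. The first concerns minimization. When the products are given by a formula, it is $\Sig$-hard to distinguish an $n$-state FTS whose coherent minimum is $2$ from one whose coherent minimum is~$n$. One action suffices, and no silent steps are needed. The gap cannot be widened, unless the polynomial hierarchy collapses, since the minimum never exceeds~$n$ and having minimum~$1$ is a coNP property. The same gap is NP-hard for one action and an explicit list of products, and also for one feature and unboundedly many actions.

The second bound concerns the elementary step of a reduction. Given two states, is there any coherently bisimilar FTS, of whatever size, that has a state related to both? Without silent steps, and with the products listed, a polynomial-time fixed point computation answers this. With silent steps the question becomes EXPTIME-complete, even for one feature and a fixed set of actions. So, without any complexity assumption, no polynomial-time criterion separates exactly the pairs of states that must be kept apart. Moreover, merging two states can be possible only at the price of exponentially many new ones.

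These results require some statements of~\cite{BBV15} to be revised. The NP-completeness stated in \cite[Corollary~9]{BBV15} holds when the products are listed, but for products given by a formula it would imply $\mathrm{NP}=\mathrm{coNP}$. The criterion for merging two states in \cite[Lemma~7]{BBV15} is not sufficient. We also give counterexamples to the quadratic bound on the number of iterations of the refinement algorithm, and to the minimality of its output \cite[Theorem~12]{BBV15}. The NP-hardness result and the product-wise characterization of branching feature bisimilarity \cite[Theorem~6]{BBV15} are unaffected.

Our starting point is that coherent minimization is a closed cover problem. Such problems go back to Paull and Unger~\cite{PU59} for incompletely specified machines, where minimization is NP-complete~\cite{Pfl73}. They reappear for combinatorial filters, for which Zhang and Shell~\cite{ZS20} showed that earlier algorithms had overlooked the closure constraints. Strong inapproximability results are known for consistent automata~\cite{PW93} and for several $\Sig$ minimization problems~\cite{Uma99}. The closest precedent for our second bound is due to Antonik et al.~\cite{AHLNW09}. They used linearly bounded alternating Turing machines to prove that the existence of a common implementation for a \emph{set} of modal specifications is EXPTIME-complete. Our encoding of such a machine by a set of states is in the same spirit. The new ingredient is that coherence and silent steps together let just \emph{two} states force an arbitrarily large set to be merged. Other work since~\cite{BBV15} treats the symbolic computation of conditional bisimilarity~\cite{BKKS17} and the NP-completeness of LTS minimization modulo weak simulation equivalence~\cite{CW26}, but not coherence.

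The paper is organized as follows. Section~\ref{sec-covers} recalls the definitions, translates them into closed covers and gives the upper bounds. Section~\ref{sec-min} treats minimization, and Section~\ref{sec-merge} the merging of two states. Section~\ref{sec-alg} evaluates the algorithm of~\cite{BBV15} on two families of examples. Section~\ref{sec-concl} concludes.

\section{Closed covers for feature transition systems}
\label{sec-covers}

Let $\cA$ be a finite set of visible actions, $\tau\notin\cA$ the silent action, $\cF$ a finite set of features, and $\cP\subseteq 2^{\cF}$ a non-empty set of products. An FTS $\cS=(S,\theta,s_*)$ has a finite set of states~$S$, an initial state~$s_*$, and a Boolean formula $\theta(s,\alpha,s')$ over~$\cF$, called a guard, for all $s,s'\in S$ and $\alpha\in\cA\cup\{\tau\}$. Throughout, $n=|S|$. In decision problems $\cP$ is given by a formula, unless we say that the products are \emph{listed}.

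For $P\in\cP$ we write $s\step{\alpha}{P}s'$ if $P\models\theta(s,\alpha,s')$. The reflexive and transitive closure of $\step{\tau}{P}$ is denoted by $\Longrightarrow_P$. We write $s\step{(\alpha)}{P}s'$ if $s\step{\alpha}{P}s'$, or if $\alpha=\tau$ and $s=s'$. For $B\subseteq S$, let $B^P$ be the set of states in~$B$ that are reachable from~$s_*$ under~$P$. Let $\varrho(s)$ be a formula satisfied by exactly those products~$P$ with $s\in S^P$. Formulas are compared on~$\cP$ only. A state is \emph{$\tau$-free under~$P$} if it has no outgoing $\tau$-transition under~$P$. An FTS is $\tau$-free if it has no $\tau$-transitions at all.

\begin{definition}\label{def-coh}
Let $\cS=(S,\theta,s_*)$ and $\cS'=(S',\theta',s'_*)$ be FTS with disjoint sets of states.
\begin{itemize}
\item[(a)] A \emph{branching feature bisimulation} is a set $R$ of triples $(s,\varphi,t)$, symmetric in the states $s$ and~$t$, with the following property. If $R(s,\varphi,t)$, $P\models\varphi$ and $s\step{\alpha}{P}s'$, then there is a path $t\Longrightarrow_P\hat t\step{(\alpha)}{P}t'$ such that $R(s,\varphi_1,\hat t\,)$ and $R(s',\varphi_2,t')$ for some $\varphi_1,\varphi_2$ satisfied by~$P$.
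\item[(b)] The FTS $\cS'$, together with such an $R$, is a \emph{coherent image} of~$\cS$ if $R(s_*,\mathit{true},s'_*)$ and $\varrho(s)\Rightarrow\varphi$ holds for all $(s,\varphi,r)\in R$ with $s\in S$ and $r\in S'$. The \emph{block} of $r\in S'$ is $B(r)=\{s\in S\mid \exists\varphi\colon R(s,\varphi,r)\}$.
\item[(c)] The least number of states of a coherent image of~$\cS$ is denoted by $\mu(\cS)$. Two states of~$\cS$ are \emph{mergeable} if they lie in a common block of some coherent image.
\end{itemize}
\end{definition}

Parts (a) and (b) restate \cite[Definition~4]{BBV15}, where the notation is $\cS\simeq_{\mathit{cbf}}\cS'$. There the matching paths for all products are collected in one disjunction, which is equivalent because $\cP$ is finite. As in~\cite{BBV15}, coherence refers to reachability in~$\cS$ only. It is convenient to eliminate $\cS'$ from the definition.

\begin{definition}\label{def-cover}
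For $B,B'\subseteq S$, write $B\step{\alpha}{P}B'$ if every $s\in B^P$ has a path $s\Longrightarrow_P\hat s\step{(\alpha)}{P}s'$ with $\hat s\in B$ and $s'\in B'$. A family~$\cB$ of subsets of~$S$, called blocks, is a \emph{closed cover} if some block contains~$s_*$ and the following holds. For all $B\in\cB$, $P\in\cP$, $s\in B^P$ and $s\step{\alpha}{P}s'$ there are $k\geq 0$ and blocks
\begin{equation}\label{eq-chain}
B=B_0\step{\tau}{P}\cdots\step{\tau}{P}B_k\step{\alpha}{P}B'
\qquad\text{with } s\in B_k \text{ and } s'\in B'.
\end{equation}
\end{definition}

By induction along a path, every state that some product reaches lies in a block. The singletons always form a closed cover.

\begin{lemma}\label{lem-cover}
The blocks of a coherent image form a closed cover. Conversely, every closed cover is the family of blocks of a coherent image with one state per block.
\end{lemma}
\begin{proof}
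Consider a coherent image, and let $s\in B(r)^P$. By coherence, $R(s,\varphi,r)$ holds for some $\varphi$ satisfied by~$P$. So $s$ matches every transition of~$r$ under~$P$. Hence $r\step{\alpha}{P}r'$ implies $B(r)\step{\alpha}{P}B(r')$. Also $r$ matches every transition $s\step{\alpha}{P}s'$, and the blocks along the matching path satisfy~\eqref{eq-chain}. If the last step of that path is idle, we use that $B\step{\tau}{P}B$ holds for every set~$B$.

Given a closed cover, take its blocks as states, with a block containing~$s_*$ as the initial one. Let the guard of $(B,\alpha,B')$ describe the products~$P$ with $B\step{\alpha}{P}B'$. Let $R$ be the symmetric closure of $\{(s,\varrho(s),B)\mid s\in B\}$. Transitions of~$B$ are matched by the definition of $B\step{\alpha}{P}B'$, and transitions of~$s$ by~\eqref{eq-chain}. All states of~$\cS$ involved in a match are reachable under~$P$, so $P$ satisfies the required formulas.
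\end{proof}

Thus $\mu(\cS)\leq n$ is the least size of a closed cover, and two states are mergeable iff they share a block of some closed cover. Our lower bounds use the next observation repeatedly.

\begin{lemma}\label{lem-step}
Let $B$ be a block of a closed cover, $s\in B^P$ and $s\step{a}{P}s'$ with $a\neq\tau$. Then some block contains $s'$ together with an $a$-successor under~$P$ of every $t\in B^P$ that is $\tau$-free under~$P$. In particular, every such~$t$ has an $a$-successor.
\end{lemma}
\begin{proof}
Take blocks as in~\eqref{eq-chain}. A $\tau$-free state can answer a $\tau$-step only by staying where it is. So $t$ lies in all of $B_0,\ldots,B_k$, and therefore has an $a$-successor in~$B'$.
\end{proof}

The upper bounds follow directly from the translation.

\begin{lemma}\label{lem-upper}
\leavevmode
\begin{itemize}
\item[(a)] Deciding $\mu(\cS)\leq k$ is in $\Sig$, and deciding $\mu(\cS)=1$ is in coNP. For listed products these problems are in NP and in P, respectively.
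\item[(b)] Mergeability is decidable in time $2^{O(n+|\cF|)}$ times a polynomial in the input length. Mergeable states share a block of a coherent image with at most $2^n$ states.
\end{itemize}
\end{lemma}
\begin{proof}
For a given family and a given product, condition~\eqref{eq-chain} can be checked by graph search, in time polynomial in the sizes of $\cS$ and the family.

(a) Guess at most $\min(k,n)$ blocks and check the condition for all products. If a single block suffices, then it contains all reachable states, so it is enough to check the family~$\{S\}$.

(b) Start with all subsets of~$S$, and repeatedly delete a set for which~\eqref{eq-chain} cannot be met within the current family. No block of any closed cover is ever deleted. Hence the process ends with the largest closed cover.
\end{proof}

\section{Minimization of the number of states}
\label{sec-min}

We reduce from a symmetric form of satisfiability. Let $N\geq 3$, let $D_i=\{x_i,\bar x_i\}$ for $0\leq i<N$, and let $L=\bigcup_i D_i$ be the set of literals. For $E\subseteq L$, write $\bar E$ for the set of negations of the literals in~$E$. Let $\cE$ be a non-empty family of non-empty subsets of~$L$, called \emph{clauses}, such that $E\in\cE$ implies $\bar E\in\cE$. A \emph{solution} is a set $A\subseteq L$ that contains exactly one literal of each~$D_i$ and meets every clause. If $A$ is a solution, then so is~$\bar A$. A set that includes no~$D_i$ and meets every clause can be extended to a solution.

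Let $\cT\subseteq\cE^{N-1}$ be a set of tuples such that any $N-1$ or fewer clauses occur together in some tuple of~$\cT$. We will use two choices: $\cT=\cE^{N-1}$, and, when $|\cE|<N$, a single tuple listing all clauses.

We also need the cyclic permutations
\[
\sigma=(0\ 1\ 2\ \cdots\ N{-}1)\qquad\text{and}\qquad\sigma'=(1\ 0\ 2\ \cdots\ N{-}1).
\]
The group they generate contains $\sigma'\sigma^{-1}=(0\ 1\ 2)$ and its conjugates $(i\ \,i{+}1\ \,i{+}2)$, and hence the alternating group. So for every~$t$ it acts transitively on the $t$-element sets of indices.

The FTS $\cS_\cE$ has the $n=2N$ literals as states, initial state~$x_0$, and a single visible action. Each product enables exactly the transitions of one of the following graphs, and each graph belongs to some product.
\begin{itemize}
\item The graph $G_0$ has the single transition $x_0\to\bar x_0$.
\item For $1\leq i<N$, the graph $G_i$ has the six transitions
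\[
x_0\to x_i,\qquad x_0\to\bar x_0,\qquad x_i\to x_0,\qquad x_i\to\bar x_i,\qquad \bar x_i\to\bar x_0,\qquad \bar x_0\to\bar x_i.
\]
\item For $\pi\in\{\sigma,\sigma'\}$, the graph $G_\pi$ has the transitions $\bigcup_i D_i\times D_{\pi(i)}$.
\item For $\mathbf{E}=(E_1,\ldots,E_{N-1})\in\cT$, the graph $G_{\mathbf{E}}$ has the transitions $(D_0\times L)\cup\bigcup_{i\geq 1}D_i\times E_i$.
\end{itemize}
The reachable states of $G_i$, for $0\leq i<N$, are those of $D_0\cup D_i$. In the other graphs all states are reachable.

\begin{lemma}\label{lem-gap}
If $\cE$ has a solution, then $\mu(\cS_\cE)=2$. Otherwise $\mu(\cS_\cE)=2N$.
\end{lemma}
\begin{proof}
We first show that \emph{no block of a closed cover includes a set~$D_i$}. For $i=0$ this follows from Lemma~\ref{lem-step}, because in~$G_0$ the state $x_0$ has a successor and $\bar x_0$ has none. For $i\geq 1$, apply the lemma to the transition $x_i\to x_0$ of~$G_i$. The only successor of $\bar x_i$ is~$\bar x_0$, so a block including~$D_i$ would give a block including~$D_0$. In particular $\mu(\cS_\cE)\geq 2$.

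Let $A$ be a solution, without loss of generality with $x_0\in A$. To see that $\{A,\bar A\}$ is a closed cover, it suffices to check for each graph that reachable states in the same block have successors in the same blocks.
\begin{itemize}
\item In $G_0$ each block has only one reachable state.
\item In $G_i$ with $x_i\in A$, the states $x_0,x_i$ have successors in both blocks, and $\bar x_0,\bar x_i$ have successors in~$\bar A$ only.
\item In $G_i$ with $\bar x_i\in A$, the states $x_0,\bar x_i$ have successors in~$\bar A$ only, and $\bar x_0,x_i$ have successors in~$A$ only.
\item In $G_\pi$ and $G_{\mathbf{E}}$ every state has successors in both blocks.
\end{itemize}

Now suppose that there is no solution, and that some closed cover has fewer than $2N$ blocks. The \emph{support} of a block is the set of indices~$i$ for which it meets~$D_i$. Let $t\geq 1$ be the largest size of a support. We claim that $t=N$.

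Let $I$ be a support of size~$t$. Take $\pi\in\{\sigma,\sigma'\}$, $j\in\pi(I)$ and $\ell\in D_j$. Lemma~\ref{lem-step}, applied in~$G_\pi$, gives a block that contains~$\ell$ and whose support includes~$\pi(I)$. By maximality of~$t$, its support equals~$\pi(I)$. Both literals of~$D_j$ can play the role of~$\ell$, and no block contains both. So $\pi(I)$ is the support of two different blocks. By transitivity, every $t$-element set is the support of two different blocks. There are therefore at least $2\binom Nt$ blocks, which is at least $2N$ if $t<N$. This proves the claim.

Thus some block~$B$ meets every~$D_i$. There are at most $2N-1$ blocks and none includes~$D_0$, so some $\ell\in D_0$ lies in at most $N-1$ blocks. Each of these blocks misses some clause, because there is no solution. Choose one such clause for each, and a tuple $\mathbf{E}\in\cT$ in which all chosen clauses occur. In~$G_{\mathbf{E}}$, the state in $B\cap D_0$ has a transition to~$\ell$. By Lemma~\ref{lem-step}, some block contains~$\ell$ and meets all of $E_1,\ldots,E_{N-1}$. This contradicts the choice of~$\mathbf{E}$.
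\end{proof}

\begin{theorem}\label{thm-gap}
Given a $\tau$-free FTS $\cS$ with $n$ states, distinguishing $\mu(\cS)=2$ from $\mu(\cS)=n$ is
\begin{itemize}
\item[(a)] $\Sig$-hard, even for one action and $\cP=2^\cF$;
\item[(b)] NP-hard for one action and listed products;
\item[(c)] NP-hard for one feature, if the number of actions is unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
A set of ordinary clauses over $x_1,\ldots,x_{N-1}$ is made symmetric as follows. Add $\bar x_0$ to each clause, and then add $\bar E$ for each resulting clause~$E$. The solutions that contain~$x_0$ correspond exactly to the satisfying assignments. So there is a solution iff the original clauses are satisfiable. We may increase~$N$ at will by adding unused variables.

(a) It is $\Sig$-complete to decide the truth of
\[
\exists x_1\cdots x_p\ \forall y\ \bigvee_{j=1}^{q}\bigl(T_j(x)\land U_j(y)\bigr),
\]
where $y$ is a tuple of variables and the $T_j$ and $U_j$ are conjunctions of literals~\cite{Sto76,Wra76}. Put $z_j=x_{p+j}$. Take the \emph{short} clauses $\{\bar z_j,\ell\}$, for each~$j$ and each literal $\ell$ of~$T_j$. Take also the clauses $C_y=\{z_j\mid U_j(y)\text{ is true}\}$, one for each assignment to~$y$. A witness~$x$ for the formula satisfies all these clauses once we set $z_j=T_j(x)$. Conversely, in a satisfying assignment $z_j$ implies $T_j(x)$, so its $x$-part is a witness. Let $\cE$ be the symmetric version of these clauses, and let $\cT=\cE^{N-1}$.

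Although $\cE$ may be exponentially large, $\cS_\cE$ has small guards. We name a clause of~$\cE$ by a sign bit, a binary index and an assignment to~$y$. The index selects a short clause, its remaining values select~$C_y$, and the sign bit chooses between $E$ and~$\bar E$. For each literal~$\ell$, a formula of polynomial size in these bits says that $\ell$ belongs to the named clause. The features are the bits of $N-1$ names and of a binary selector. The selector values $0,\ldots,N+1$ choose $G_0,\ldots,G_{N-1},G_\sigma,G_{\sigma'}$. Its remaining values choose $G_{\mathbf{E}}$, where $\mathbf{E}$ is the tuple of named clauses. Every subset of~$\cF$ is a product, and all guards can be written down in polynomial time. Now apply Lemma~\ref{lem-gap}.

(b) Start from an instance of SAT, make it symmetric, and pad it so that $|\cE|<N$. Let $\cT$ consist of one tuple~$\mathbf{E}$ listing all clauses. Then $N+3$ products suffice, and Lemma~\ref{lem-gap} applies.

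(c) Take $\cE$ and $\mathbf{E}$ as in~(b). Add a state~$\omega$ and put $D_N=\{\omega\}$, so that $n=2N+1$. The product without the feature has only the transition of~$G_0$. The product with the feature has a separate action for each of the following graphs:
\begin{itemize}
\item for $1\leq i<N$, the graph $H_i$ with $x_i\to x_0$, $\bar x_i\to\bar x_0$, and $s\to\omega$ for all other states~$s$;
\item the graphs $G_\sigma$ and $G_{\sigma'}$, now formed for the $N+1$ sets $D_0,\ldots,D_N$;
\item the graph $G_{\mathbf{E}}$ with an additional loop at~$\omega$.
\end{itemize}
This product reaches all states.

If $A$ is a solution, then $A\cup\{\omega\}$ and $\bar A\cup\{\omega\}$ form a closed cover. Indeed, $G_0$ is handled as before. The graph $H_i$ maps the block containing~$x_i$ into the block containing~$x_0$, and the other block into the one containing~$\bar x_0$. In the remaining graphs every state has a successor in each block.

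Suppose that there is no solution, and that some closed cover has at most $2N$ blocks. As in Lemma~\ref{lem-gap}, with $H_i$ in place of~$G_i$, no block includes a set $D_i$ with $i<N$. Let $t$ again be the largest size of a support. If $t=1$, then each block has at most one state, so $2N+1$ blocks are needed. If $2\leq t\leq N$, then every $t$-element set contains an index below~$N$, and the earlier count gives $2\binom{N+1}{t}\geq 2N+2$ blocks. Hence $t=N+1$. Lemma~\ref{lem-step}, applied in~$G_{\mathbf{E}}$, then gives a block that meets all clauses. Its literals extend to a solution, a contradiction.
\end{proof}

We say that an algorithm achieves ratio~$r$ if it returns a number between $\mu(\cS)$ and $r\cdot\mu(\cS)$.

\begin{corollary}\label{cor-min}
Deciding $\mu(\cS)\leq k$ is $\Sig$-complete for every fixed $k\geq 2$, and so is deciding $\mu(\cS)<n$. For $n\geq 2$, ratio $n/2$ is achievable in polynomial time with an NP oracle, and no ratio $r(n)<n/2$ is, unless $\Sig=\mathrm{P}^{\mathrm{NP}}$. For listed products the decision problems are NP-complete, and $n/2$ is the best ratio achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
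\end{corollary}
\begin{proof}
Completeness follows from Lemma~\ref{lem-upper} and Theorem~\ref{thm-gap}, padding so that $n>k$. To achieve ratio~$n/2$, return $1$ if $\mu(\cS)=1$ and $n$ otherwise. An algorithm with a smaller ratio returns less than~$n$ if $\mu(\cS)=2$, and at least~$n$ if $\mu(\cS)=n$.
\end{proof}

The hardness is due to coherence alone. In parts (a) and~(b) of the theorem, every product is bisimilar either to a single step or to a loop. By \cite[Theorem~6]{BBV15}, branching feature bisimilarity is branching bisimilarity for all products. So without coherence each of these instances reduces to two states, whether or not $\cE$ has a solution.

\section{Merging two states}
\label{sec-merge}

We now drop the bound on the size of the image, and ask only whether two given states are mergeable. In the absence of silent steps this is easy.

\begin{lemma}\label{lem-easy}
For $\tau$-free FTS with listed products, mergeability is decidable in polynomial time.
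\end{lemma}
\begin{proof}
Let $\sim$ be the largest symmetric relation on~$S$ with the following property: if $s\sim t$, both states lie in~$S^P$, and $s\step{a}{P}s'$, then $t\step{a}{P}t'$ for some $t'\sim s'$. It is reflexive, and it can be computed by deleting violating pairs. By Lemma~\ref{lem-step}, the relation of sharing a block of a given closed cover has this property. Conversely, the sets $\{s,t\}$ with $s\sim t$, singletons included, form a closed cover. So $s$ and $t$ are mergeable iff $s\sim t$.
\end{proof}

The proof works because blocks of size two suffice. We will show that silent steps can force blocks to grow, and that large blocks can carry out a computation. The computation is described by a game.

\begin{definition}
A \emph{token game} $\cG$ consists of a finite set~$Q$ of tokens, a finite non-empty set~$M$ of moves, a non-empty set $X_a(q)\subseteq Q$ for each $a\in M$ and $q\in Q$, and a set~$C$ of ordered pairs of distinct tokens, called conflicts. A \emph{position} is a subset of~$Q$. The game has an initial position $W_0=\{q_1,\ldots,q_m\}$ with $m\geq 2$.

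An \emph{$a$-reply} to a position~$W$ is a position that meets $X_a(q)$ for all $q\in W$. A set of positions is \emph{safe} if none of them contains both tokens of a conflict, and each of them has an $a$-reply in the set for every $a\in M$. A position is \emph{winning} if it belongs to a safe set.
\end{definition}

The winning positions themselves form a safe set, and they are closed under taking subsets. The positions with at most one token form a safe set, so they are winning.

\begin{lemma}\label{lem-game}
Let $\cL$ be a language decidable in time $2^{O(\ell)}$ on inputs of length~$\ell$. From a word~$w$ one can compute in polynomial time a token game with $O(|w|)$ tokens whose initial position is winning iff $w\in\cL$. The numbers of moves and conflicts depend on~$\cL$ only.
\end{lemma}
\begin{proof}
By~\cite{CKS81}, $\cL$ is accepted by an alternating Turing machine in linear space. We may assume that it has one tape and halts on all branches. We may also assume that each step is determined by a bit~$a$ chosen by the universal player, followed by a bit~$d$ chosen by the existential player. We let halting configurations repeat forever.

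A configuration is a cyclic word $c\in\Gamma^{\Zm}$, where $m=O(|w|)$, $m\geq 3$, and the control state is part of the symbol under the head. Its successor is given by a local rule $c'_i=\delta(a,d,c_{i-1},c_i,c_{i+1})$, which we take to be defined on all arguments. Call a symbol \emph{rejecting} if it contains the rejecting state. Call a word \emph{good} if, starting from it, the existential player can avoid rejecting symbols forever. Good words are closed under rotation, and $w\in\cL$ iff the initial configuration~$c^0$ is good.

A \emph{window} is a tuple $(a,d,x,y,z)\in\{0,1\}^2\times\Gamma^3$. The tokens are the pairs $(i,e)$, where $i\in\Zm$ and $e$ is a symbol or a window. Put $\val(e)=e$ for a symbol and $\val(e)=\delta(e)$ for a window. The moves are $\rot$, $0$ and~$1$, with
\[
X_{\rot}(i,e)=\{(i+1,e)\},\qquad
X_a(i,e)=\{(i,(a,d,x,\val(e),z))\mid d\in\{0,1\},\ x,z\in\Gamma\}.
\]
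The tokens $(0,(a,d,x,y,z))$ and $(1,(a',d',x',y',z'))$ form a conflict unless $d'=d$, $x'=y$, $y'=z$ and $y$ is not rejecting. There are no other conflicts. The initial position is $W_0=\{(i,c^0_i)\mid i\in\Zm\}$.

Say that a position \emph{spells}~$c$ if it has exactly one token $(i,e_i)$ for each~$i$, and $\val(e_i)=c_i$. Say that it is \emph{sound} if none of its rotations contains a conflict. Then $W_0$ is sound and spells~$c^0$. Let $W$ spell~$c$, and let $a\in\{0,1\}$. An inclusion-minimal $a$-reply to~$W$ chooses one window for each~$i$. It is sound iff $c$ has no rejecting symbol and the windows are $(a,d,c_{i-1},c_i,c_{i+1})$ for one common bit~$d$. In that case it spells the successor of~$c$ for $a$ and~$d$.

It follows that the sound positions spelling good words form a safe set. Hence $W_0$ is winning if $w\in\cL$.

Conversely, a $\rot$-reply to~$W$ includes the rotation of~$W$. So winning positions are closed under rotation, and are therefore sound. Let a winning position spell~$c$. For each bit~$a$ it has an inclusion-minimal $a$-reply that is winning. Hence $c$ has no rejecting symbol, and for each~$a$ some~$d$ leads to a word that is again spelled by a winning position. So $c$ is good. In particular, $w\in\cL$ if $W_0$ is winning.
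\end{proof}

Next we turn a token game~$\cG$ into an FTS~$\cS_\cG$. It has one feature~$f$, and the two products $P_0=\varnothing$ and $P_1=\{f\}$. Its visible actions are the moves, the conflicts, and one more action~$b$. Its states are the tokens, four states $\iota,\lambda,\gamma,\omega$, and states $t_i,u_i,v_i$ for $1\leq i<m$. So $n=|Q|+3m+1$. The initial state is~$\iota$. We use $t_m$ as another name for the token~$q_m$.

Under~$P_0$, the state $\iota$ has $b$-transitions to $\lambda$, $\gamma$ and all~$u_i$, and $\lambda$ has a $b$-loop. There are no other transitions under~$P_0$.

Under~$P_1$, the state $\iota$ has a $b$-transition to every other state. The successors of the other states are given by the following table, in which $1\leq i<m$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c}
 & \tau & b & a\in M & (p,p')\in C\\ \hline
\lambda & \gamma & \lambda & \lambda,\ \gamma & \omega\\
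\gamma & - & \lambda & \omega & \omega\\
\omega & - & \omega & \omega & \omega\\
q\in Q & - & q & X_a(q)\cup\{\gamma\} & \lambda\text{ if }q=p,\ \ \gamma\text{ if }q=p',\ \ \omega\text{ otherwise}\\
t_i & u_i & t_{i+1} & - & -\\
u_i & v_i & - & - & -\\
v_i & - & q_i & \omega & \omega
\end{array}
\]
The only purpose of~$P_0$ is to keep $\gamma$ and the~$u_i$ out of every block that contains~$\lambda$. Tokens in such a block cannot escape to~$\gamma$, so they have to play the game. Likewise, $t_i$ cannot advance to~$v_i$ one step at a time, which forces $t_i$ and~$v_i$ into a common block. An action~$b$ then turns these two states into $t_{i+1}$ and a new token.

\begin{lemma}\label{lem-force}
Let $\cB$ be a closed cover of~$\cS_\cG$. Let $\cW$ be the set of positions~$W$ such that $\{\lambda\}\cup W$ is included in a block. Then $\cW$ is safe. If some block contains $\lambda$ and~$t_1$, then $W_0\in\cW$.
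\end{lemma}
\begin{proof}
Under~$P_0$ the states $\lambda$, $\gamma$ and $u_i$ are reachable and $\tau$-free, and among them only $\lambda$ has a $b$-transition. By Lemma~\ref{lem-step},
\begin{equation}\label{eq-apart}
\text{a block that contains $\lambda$ contains neither $\gamma$ nor any $u_i$.}
\end{equation}
From now on we work under~$P_1$, where all states are reachable. The tokens, $\gamma$ and the~$v_i$ are $\tau$-free. So once such a state lies in one of the blocks $B_0,\ldots,B_k$ of~\eqref{eq-chain}, it lies in all later ones up to~$B_k$.

Let $W\in\cW$. If $W$ contained both tokens of a conflict $(p,p')$, then Lemma~\ref{lem-step} for the action $(p,p')$ would put $\lambda$ and~$\gamma$ in one block, contrary to~\eqref{eq-apart}. For $a\in M$, apply the same lemma to $\lambda\step{a}{}\lambda$. We obtain a block that contains~$\lambda$ and meets $X_a(q)\cup\{\gamma\}$ for every $q\in W$. It does not contain~$\gamma$, so its tokens form an $a$-reply to~$W$ that lies in~$\cW$. Thus $\cW$ is safe.

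For the second claim we show, by induction on~$i$, that some block includes
\[
\{\lambda,t_i,q_1,\ldots,q_{i-1}\}.
\]
The case $i=1$ is the assumption, and the case $i=m$ is the conclusion. Let $B$ be such a block for some $i<m$.

Fix $a\in M$, and take blocks $B=B_0,\ldots,B_k,B'$ as in~\eqref{eq-chain} for the transition $\lambda\step{a}{}\lambda$. Since $\lambda\in B_k$, we have $\gamma\notin B_k$, and hence $\gamma$ lies in none of $B_0,\ldots,B_k$. The state $\lambda$ can answer a $\tau$-step only by ending in $\lambda$ or~$\gamma$. So all these blocks contain~$\lambda$, and by~\eqref{eq-apart} none contains~$u_i$.

We claim that some~$B_j$ contains both $t_i$ and~$v_i$. Suppose not. If $t_i\in B_j$, then $t_i$ is the only state of~$B_j$ that $t_i$ can reach silently. For $j<k$, its answer to $B_j\step{\tau}{}B_{j+1}$ therefore ends in $t_i$ or~$u_i$, and so $t_i\in B_{j+1}$. By induction $t_i\in B_k$. Now $B_k\step{a}{}B'$ requires an $a$-transition of~$t_i$ itself, and there is none. This proves the claim.

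The block~$B_j$ thus includes $\{\lambda,t_i,v_i,q_1,\ldots,q_{i-1}\}$. Apply~\eqref{eq-chain} to~$B_j$ and the transition $t_i\step{b}{}t_{i+1}$. The last block before the $b$-step still contains $v_i,q_1,\ldots,q_{i-1}$, and it contains $\lambda$ or~$\gamma$. Every answer of $\lambda$ or~$\gamma$ to the action~$b$ ends in~$\lambda$. The answer of~$v_i$ ends in~$q_i$, and tokens stay where they are. So the block after the $b$-step includes $\{\lambda,t_{i+1},q_1,\ldots,q_i\}$.
\end{proof}

\begin{lemma}\label{lem-build}
If $W_0$ is winning, then $\lambda$ and $t_1$ are mergeable in~$\cS_\cG$.
\end{lemma}
\begin{proof}
Take as blocks the set $\{\iota\}$, the sets $\{\omega,\lambda\}\cup W$ and $\{\omega,\gamma\}\cup W$ for all winning positions~$W$, and
\[
K_\lambda=\{\omega,\lambda\}\cup W_0\cup\{t_i,v_i\mid i<m\},\qquad
K_\gamma=\{\omega,\gamma\}\cup W_0\cup\{t_i,u_i,v_i\mid i<m\}.
\]
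Since $\lambda,t_1\in K_\lambda$, it suffices to show that this is a closed cover. We verify~\eqref{eq-chain} with $k=0$ in every case.

Single tokens are winning, so every state lies in a block. This settles the block~$\{\iota\}$ for both products. Under~$P_0$ the only other transition is the loop at~$\lambda$. It is matched by $B\step{b}{P_0}B$, because $B^{P_0}=\{\lambda\}$ whenever $\lambda\in B$.

Now consider~$P_1$ and a block $B\neq\{\iota\}$. Its set of tokens $W=B\cap Q$ is winning. If $B$ contains $t_i$ or~$u_i$ with $i<m$, then it contains~$v_i$, so these states can give any answer that $v_i$ gives to a visible action. We treat the actions in turn.
\begin{itemize}
\item \emph{The actions $\tau$ and $b$.} If $B$ is $K_\lambda$ or~$K_\gamma$, then $B\step{\tau}{}K_\gamma$ and $B\step{b}{}K_\lambda$. Otherwise $B\step{\tau}{}\{\omega,\gamma\}\cup W$ and $B\step{b}{}\{\omega,\lambda\}\cup W$. In each case the target contains all successors of states of~$B$ for that action.
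\item \emph{A conflict $\kappa=(p,p')$.} At most one of $p,p'$ lies in~$B$. If $p\in B$, then $B\step{\kappa}{}\{\omega,\lambda\}$, and otherwise $B\step{\kappa}{}\{\omega,\gamma\}$. Again the target contains all successors.
\item \emph{A move $a$.} Every state of~$B$ has an answer ending in $\omega$ or~$\gamma$. So $B\step{a}{}\{\omega,\gamma,q\}$ for every token~$q$. This matches all $a$-transitions except $\lambda\step{a}{}\lambda$. That one is matched by $B\step{a}{}\{\omega,\lambda\}\cup W'$, where $W'$ is a winning $a$-reply to~$W$.\qedhere
\end{itemize}
\end{proof}

By the last two lemmas, $\lambda$ and $t_1$ are mergeable iff $W_0$ is winning. In the image just constructed $K_\lambda$ is a successor of the initial state, so this remains true if the merged state is required to be reachable.

\begin{theorem}\label{thm-exp}
Mergeability is EXPTIME-complete. There is a fixed set of actions for which it remains so on FTS with silent steps, a single feature~$f$, and guards among $\mathit{true}$, $\mathit{false}$, $f$ and $\neg f$. On these FTS it is decidable in time $2^{O(n)}$, and for some $\varepsilon>0$ it is not decidable in deterministic time $O(2^{\varepsilon n})$.
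\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem-upper}(b). By padding, some EXPTIME-complete language is decidable in time $2^{O(\ell)}$. By the time hierarchy theorem, some language is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. Let $\cL$ be the disjoint union of these two languages.

Lemmas~\ref{lem-game}, \ref{lem-force} and~\ref{lem-build} reduce~$\cL$ to mergeability in polynomial time. The set of actions is fixed, and a word of length $\ell\geq 1$ is mapped to an FTS with at most $c\ell$ states, for a constant~$c$. This proves hardness. An algorithm running in time $O(2^{n/(2c)})$ would decide~$\cL$ in time $O(2^\ell)$, which is impossible.
\end{proof}

The bound of $2^n$ states in Lemma~\ref{lem-upper}(b) is also tight, up to the constant in the exponent.

\begin{theorem}\label{thm-size}
For every $m\geq 2$ there is an FTS with silent steps, one feature, four visible actions and $n=5m+1$ states with the following property. Two of its states are mergeable, but every coherent image in which they share a block has at least $2^m$ states.
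\end{theorem}
\begin{proof}
Take the game with tokens $\Zm\times\{0,1\}$ and the single conflict $((0,0),(0,1))$. There are two moves, each with one option per token. The first sends $(i,d)$ to $(i+1,d)$. The second sends $(0,d)$ to $(0,1-d)$ and fixes all other tokens. For $x\in\{0,1\}^{\Zm}$ let $V_x=\{(i,x_i)\mid i\in\Zm\}$, and let $W_0=\Zm\times\{0\}$. The positions~$V_x$ form a safe set. So $\lambda$ and $t_1$ are mergeable in~$\cS_\cG$, which has $5m+1$ states.

Consider a closed cover in which $\lambda$ and $t_1$ share a block. The set~$\cW$ of Lemma~\ref{lem-force} is safe and closed under subsets, so it is closed under applying either move. It contains~$W_0$, and hence every~$V_x$. Suppose that one block includes $\{\lambda\}\cup V_x\cup V_y$ with $x\neq y$. Then $\cW$ contains some position $\{(i,0),(i,1)\}$. It also contains the rotations of this position, one of which is the conflict. This is impossible, so there are at least $2^m$ blocks.
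\end{proof}

According to \cite[Lemma~7]{BBV15}, states $s$ and~$t$ are mergeable whenever some branching feature bisimulation contains $(s,\varrho(s)\land\varrho(t),t)$. In every~$\cS_\cG$ this hypothesis holds for $\lambda$ and~$t_1$. Indeed, $\varrho(\lambda)\land\varrho(t_1)$ is equivalent to~$f$. Under~$P_1$, every state other than~$\iota$ can perform every visible action after silent steps, and none can reach~$\iota$. So $\{(s,f,t)\mid s,t\neq\iota\}$ is a branching feature bisimulation. Every game with a losing initial position is therefore a counterexample. Two tokens that are in conflict give one with nine states.

\section{Evaluation of the refinement algorithm}
\label{sec-alg}

We recall the algorithm of \cite[Section~4]{BBV15} in the only case we need. The FTS is $\tau$-free, has a single action, and every guard implies the reachability condition of its source state. For sets $B,B'\subseteq S$ and a guard~$\psi$ of the FTS that some product satisfies, put
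\begin{align*}
\nonneg_\psi(B,B')&=\{s\in B\mid s\text{ has a successor in $B'$ under every }P\models\varrho(s)\land\psi\},\\
\pos_\psi(B,B')&=\{s\in\nonneg_\psi(B,B')\mid \psi\Rightarrow\varrho(s)\}.
\end{align*}
The algorithm maintains a family of possibly overlapping blocks, initially~$\{S\}$. An iteration picks blocks $B,B'$ and a guard~$\psi$ with $\pos_\psi(B,B')\neq\varnothing$ and $\nonneg_\psi(B,B')\neq B$. It replaces~$B$ by $\nonneg_\psi(B,B')$ and $B\setminus\pos_\psi(B,B')$, omitting a part that is included in another block. When no iteration is possible, the algorithm returns a smallest subfamily that covers~$S$.

For $m\geq 2$, let $\cS_m$ have the states $s_0,\ldots,s_m,d_1,\ldots,d_m$, with $s_0$ initial, and the products $P_1,\ldots,P_m$. The transitions under~$P_i$ are
\[
s_0\to s_i,\qquad s_0\to d_i,\qquad s_i\to s_i,\qquad s_i\to d_i.
\]
Let $\cS_m^+$ have one more product~$P_0$, with the transitions $s_0\to s_1\to\cdots\to s_m\to s_1$. Both FTS have $n=2m+1$ states.

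\begin{theorem}\label{thm-alg}
We have $\mu(\cS_m)=\mu(\cS_m^+)=2$. Every run of the algorithm on~$\cS_m$ takes at least $2^m-1$ iterations. Every run on~$\cS_m^+$ returns at least $m$ blocks.
\end{theorem}
\begin{proof}
In both FTS the sets $\{s_0,\ldots,s_m\}$ and $\{d_1,\ldots,d_m\}$ form a closed cover. One block does not suffice, by Lemma~\ref{lem-step}. We write $\psi_i$ for the guard satisfied by~$P_i$ alone, and make two observations about any run on either FTS.

First, \emph{let $Y$ be a set of states no two of which are reached by the same product. Then $Y$ is always included in some block}. Indeed, suppose that $Y\subseteq B$ and that $B$ is split using $B'$ and~$\psi$. If $Y$ misses $\pos_\psi(B,B')$, then it lies in the second part. Otherwise $\psi\Rightarrow\varrho(s)$ for some $s\in Y\cap\pos_\psi(B,B')$. For every other $t\in Y$, no product then satisfies $\varrho(t)\land\psi$. So $Y\subseteq\nonneg_\psi(B,B')$.

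Second, \emph{after the last iteration no block contains both $s_i$ and~$d_i$}. Such a block could still be split, using~$\psi_i$ and any block~$B'$ that contains~$d_i$.

In~$\cS_m$, each of the $2^m$ sets that choose one of $s_i,d_i$ for every $i\geq 1$ lies in a block, by the first observation. After the last iteration these blocks are distinct, by the second. An iteration increases the number of blocks by at most one, which gives the bound.

In~$\cS_m^+$, suppose that after the last iteration a block~$B$ contains $s_i$ and~$s_j$, where $1\leq i<j\leq m$. Read indices cyclically in $\{1,\ldots,m\}$. No product reaches both $s_{i+1}$ and~$d_{j+1}$, so some block~$B'$ contains both. Then $s_{j+1}\notin B'$. Hence $s_i\in\pos_{\psi_0}(B,B')$ and $s_j\notin\nonneg_{\psi_0}(B,B')$, and another iteration is possible, a contradiction. So covering $s_1,\ldots,s_m$ takes $m$ blocks.
\end{proof}

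Both effects come from overlap. Two states that are separated in one block may remain together in another, so an iteration need not separate any pair for good. Moreover, the algorithm demands a match into \emph{every} block that contains the target of a transition, whereas a closed cover needs a match into only one.

\section{Concluding remarks}
\label{sec-concl}

We have shown that, in the worst case, little can be improved in reduction modulo coherent branching feature bisimulation. Unless the polynomial hierarchy collapses, no polynomial-time procedure with a SAT oracle is guaranteed to save even one state of an FTS with symbolically given products, even when two states would suffice. Deciding whether two states can be merged takes exponential time unconditionally, already for a product line with two products.

The two bounds have different causes. The first uses no silent steps, and therefore applies equally to a coherent version of strong bisimulation. The second relies on the fact that Definition~\ref{def-coh}, following~\cite{BBV15}, constrains only the endpoints of a silent path. For LTS, constraining the intermediate states as well does not change bisimilarity~\cite{GW96}. Our proof of Theorem~\ref{thm-exp} does not apply to the coherent version of that variant.

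Theorem~\ref{thm-gap} lets either the number of products or the number of actions grow. We leave open how well the minimum can be approximated when both are fixed. Finally, all our bounds concern worst cases, and they do not conflict with the speed-ups measured in~\cite{BBV15}. It would be useful to identify structural properties of realistic product lines that make small closed covers easy to find.

\end{document}
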